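\documentclass[10pt]{amsart}

\usepackage{amsmath,amssymb,mathtools}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\setlist{noitemsep}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Let}{\coloneqq}
\newcommand{\transp}{^\top}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\image}{image}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\EE}{\mathsf{E}}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator*{\sbjto}{subject\,to}

\title[Optimal dictionaries by completing a square]{Optimal Dictionaries for Least Squares Representation by Completing a Square}
\author{Claude}
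\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sheriff and Chatterjee determined the dictionaries of \(K\) unit vectors that represent a given random vector with the least mean squared coefficients. We give a short, self-contained proof of their theorem. Expanding one square yields the lower bound and all cases of equality, for arbitrary measurable schemes of representation and second moments of any rank. A dictionary attaining the bound is read off from the eigenvectors of one explicit tridiagonal matrix. No convexity, Lagrange multipliers or majorization are needed.
\end{abstract}

\maketitle

\section{Introduction}

A \emph{dictionary} is a finite list of unit vectors, possibly linearly dependent, in which other vectors are expanded. It is \emph{\(\ell_2\)-optimal} for a random vector \(V\) if it allows the expected sum of squares of the coefficients of \(V\) to be as small as possible. This article is about why the optimal dictionaries have the form that they do.

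A planar example shows the mechanism. Let the coordinates of \(V\) have second moments \(\sigma_1^2\) and \(\sigma_2^2\), where \(\sigma_1,\sigma_2>0\), and take the dictionary \((\cos\varphi,\pm\sin\varphi)\transp\) with \(0<\varphi<\pi/2\). The coefficients are \(\frac12(V_1/\cos\varphi\pm V_2/\sin\varphi)\), and the expected sum of their squares is
\[
\frac12\Bigl(\frac{\sigma_1^2}{\cos^2\varphi}+\frac{\sigma_2^2}{\sin^2\varphi}\Bigr)
=\frac{(\sigma_1+\sigma_2)^2}{2}+\frac{(\sigma_1\tan\varphi-\sigma_2\cot\varphi)^2}{2}.
\]
The right-hand side displays both the least cost and the best angle. We shall see that an identity of this kind solves the general problem.

That problem was posed by Sheriff and Chatterjee \cite{SC16}, with a view to designing linear control systems that can be steered with little energy. They proved that the least cost with \(K\) vectors is \((\trace\Sigma_V^{1/2})^2/K\), where \(\Sigma_V=\EE[VV\transp]\), and they described the minimizers. Their proof first reduces to pseudo-inverse schemes. It then passes to a program over positive definite matrices, using a recursive rank-\(1\) decomposition in the manner of \cite{SZ03}, shows that this program is convex by the matrix convexity of inversion, and solves the Lagrange conditions. A singular \(\Sigma_V\) calls for a projection lemma and a second round of the argument. The sequel \cite{SC17} allows dictionary vectors of any prescribed lengths, and recovers the theorem through majorization, the Schur--Horn theorem and an auxiliary quadratic program.

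The proof given here consists of two computations.
\begin{itemize}[label=\(\circ\), leftmargin=*]
\item The identity \eqref{e:identity} writes the cost of \emph{every} feasible dictionary and scheme as the claimed minimum plus squares. It replaces the reduction to linear schemes, the convex program and the projection lemma.
\item Lemma \ref{l:rank1} gives a formula for a dictionary that makes the squares vanish. It replaces the recursive decomposition.
\end{itemize}

Both computations have precedents. For linear schemes, the lower bound is a form of the factorization inequality for the nuclear norm (see \cite{RFP10}), and it appears in differential privacy as the singular value bound \cite{LM13}. Completing a square is the classical way to find the best coefficients for a \emph{fixed} frame \cite{DS52}. The point here is to centre the square so that it settles the choice of dictionary as well. The statement of Lemma \ref{l:rank1} is Fillmore's theorem on sums of projections \cite{Fil69}, and is also a special case of Horn's theorem \cite{Hor54}. The idea of our proof of it is borrowed from operator theory, where Fan and Fong \cite{FF80} showed that a Hermitian operator is the self-commutator of a compact operator exactly when it has zero diagonal in some orthonormal basis; see also \cite{BPW13}. The weighted shift that we use is a standard device of that subject. What we contribute is the resulting short route to the theorem. None of the results just mentioned is assumed.

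Section \ref{s:problem} states the problem and the theorem. Section \ref{s:rank1} constructs the rank-\(1\) decomposition, and Section \ref{s:main} completes the solution of the problem. Sections \ref{s:coord} and \ref{s:algo} deduce the assertions of \cite{SC16} that refer to its particular coordinates and algorithms. Section \ref{s:conclusion} concludes.

\subsection*{Notations}
All matrices are real. We write \(\norm{\cdot}\) for the Euclidean norm, \(e_1,e_2,\ldots\) for the standard basis, \(I_n\) for the identity, and \(A^{1/2}\) for the positive semidefinite square root. The Moore--Penrose pseudo-inverse of \(A\) is \(A^+\). Recall that \(A^+=A\transp(AA\transp)^+\), that \(AA^+\) is the orthogonal projection onto \(\image(A)=\image(AA\transp)\), and that \(A^+v\) is the shortest solution of \(Ax=v\) whenever a solution exists.

\section{The \texorpdfstring{\(\ell_2\)}{l2}-optimal dictionary problem and the theorem}
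\label{s:problem}

Let \(V\) be a random vector in \(\R^n\) with \(0<\EE\norm{V}^2<\infty\), let \(\Sigma_V\Let\EE[VV\transp]\), and let \(X_V\) be the span of the support of its distribution. Since \(x\transp\Sigma_Vx=\EE(x\transp V)^2\) vanishes exactly when \(x\perp X_V\), we have \(X_V=\image(\Sigma_V)\). Put \(m\Let\dim X_V\), and fix an integer \(K\geq m\).

We record a dictionary as a matrix \(D=(d_1\ \cdots\ d_K)\in\R^{n\times K}\). A \emph{scheme of representation} is a measurable map \(f\colon\R^n\to\R^K\), and two schemes are identified if they agree at \(V\) almost surely. The \(\ell_2\)-optimal dictionary problem is
\begin{equation}
\label{e:problem}
\begin{aligned}
&\minimize_{D,\,f} && \EE\norm{f(V)}^2\\
&\sbjto &&
\begin{cases}
\norm{d_i}=1\quad\text{for } i=1,\ldots,K,\\
Df(V)=V\quad\text{almost surely.}
\end{cases}
\end{aligned}
\end{equation}
The spanning condition \(\image(D)\supset X_V\) imposed in \cite{SC16} follows from the second constraint. Define
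\begin{equation}
\label{e:M}
c\Let\frac{\trace\Sigma_V^{1/2}}{K},\qquad M\Let\frac1c\,\Sigma_V^{1/2},
\qquad\text{so that}\quad \Sigma_V=c^2M^2,\quad\trace M=K.
\end{equation}

\subsection{The solution for arbitrary \texorpdfstring{\(X_V\)}{XV}}

\begin{theorem}[Sheriff and Chatterjee \cite{SC16}]
\label{t:main}
With the notation above:
\begin{enumerate}[label=\textup{(\roman*)}, leftmargin=*]
\item The minimum in \eqref{e:problem} is attained.
\item It equals \(c^2K=\bigl(\trace\Sigma_V^{1/2}\bigr)^2/K\).
\item A pair \((D,f)\) is optimal if and only if the columns of \(D\) are unit vectors,
\[
\sum_{i=1}^Kd_id_i\transp=M,\qquad\text{and}\qquad f(V)=D^+V\quad\text{almost surely.}
\]
In that case every \(d_i\) lies in \(X_V\).
\item Every optimal pair is an output of Algorithm 3 of \cite{SC16} and, if \(X_V=\R^n\), of its Algorithm 2. (These are recalled in Section \ref{s:algo}.)
\end{enumerate}
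\end{theorem}

This contains Theorem 2.1 of \cite{SC16}, which is the case \(X_V=\R^n\), and Lemma 2.2 of that article.

\subsection{The solution in a basis of \texorpdfstring{\(X_V\)}{XV}}

Theorem 2.3 of \cite{SC16} expresses the singular case in coordinates. Let the columns of \(B\in\R^{n\times m}\) be a basis of \(X_V\), put \(G\Let B\transp B\) and \(V_X\Let B^+V\), and define
\[
\Sigma\Let G^{-1/2}B\transp\Sigma_VB\,G^{-1/2},\qquad
H\Let\frac{K}{\trace\Sigma^{1/2}}\,G^{-1/2}\Sigma^{1/2}G^{-1/2}.
\]

\begin{corollary}
\label{c:coord}
Consider the matrices \(\Delta=(\delta_1\ \cdots\ \delta_K)\in\R^{m\times K}\) with \(\delta_i\transp G\delta_i=1\) for all \(i\), and the schemes \(f_X\colon\R^m\to\R^K\) with \(\Delta f_X(V_X)=V_X\) almost surely. The minimum of \(\EE\norm{f_X(V_X)}^2\) over these pairs exists and equals \((\trace\Sigma^{1/2})^2/K\). It is attained exactly when \(\Delta\Delta\transp=H\) and \(f_X(V_X)=\Delta^+V_X\) almost surely. The optimal dictionaries for \eqref{e:problem} are the corresponding matrices \(B\Delta\).
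\end{corollary}

\subsection{Discussion and examples}

\begin{example}
Let \(n=2\) and \(K=3\), and let \(M\) have eigenvalues \(\lambda_1\geq\lambda_2\) with orthonormal eigenvectors \(u_1,u_2\). The construction of Section \ref{s:rank1} gives
\[
d_1=u_1,\qquad d_{2,3}=\sqrt{(\lambda_1-1)/2}\;u_1\pm\sqrt{\lambda_2/2}\;u_2.
\]
In the numerical example of \cite{SC16}, the matrix \(\Sigma_V\) has eigenvalues \(83/18\) and \(1/18\), with eigenvectors \((5,4)\transp\) and \((-4,5)\transp\). To three decimals, the formula returns \((0.781,0.625)\transp\), \((0.480,0.877)\transp\) and \((0.961,0.276)\transp\). The cost is \((1+\sqrt{83})^2/54\approx1.8930\), which agrees with the value computed there.
\end{example}

\begin{example}
For \(V\) uniform on the unit sphere, \(\Sigma_V=I_n/n\), and the condition on the dictionary becomes \(DD\transp=(K/n)I_n\). Thus, as observed in \cite{SC16}, the optimal dictionaries are the unit norm tight frames. Their cost is \(n/K\).
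\end{example}

\section{An explicit rank-\texorpdfstring{\(1\)}{1} decomposition}
\label{s:rank1}

\begin{lemma}
\label{l:rank1}
Let \(M\in\R^{n\times n}\) be symmetric and positive semidefinite, with rank \(m\leq K\) and trace \(K\). Then \(M=DD\transp\) for some \(D\in\R^{n\times K}\) with unit columns.
\end{lemma}

\begin{proof}
Let \(\lambda_1\geq\cdots\geq\lambda_m>0\) be the nonzero eigenvalues of \(M\), with orthonormal eigenvectors \(u_1,\ldots,u_m\), and put \(\lambda_j\Let0\) for \(m<j\leq K\). The matrix
\[
F\Let\bigl(\sqrt{\lambda_1}\,u_1\ \cdots\ \sqrt{\lambda_m}\,u_m\ \ 0\ \cdots\ 0\bigr)\in\R^{n\times K}
\]
satisfies \(FF\transp=M\) and \(F\transp F=\diag(\lambda_1,\ldots,\lambda_K)\). The \(\lambda_j\) are nonincreasing with mean \(1\), so the numbers \(s_j\Let\lambda_1+\cdots+\lambda_j-j\) are nonnegative, and \(s_0=s_K=0\). Let \(W\Let\sum_{j=1}^{K-1}\sqrt{s_j}\,e_je_{j+1}\transp\in\R^{K\times K}\). Then
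\[
WW\transp-W\transp W=\diag(s_1-s_0,\ldots,s_K-s_{K-1})=F\transp F-I_K.
\]
If \(x\) is a unit eigenvector of the symmetric matrix \(W\transp+W\), with eigenvalue \(t\), it follows that
\begin{align*}
\norm{Fx}^2-1=\norm{W\transp x}^2-\norm{Wx}^2
&=\bigl\langle(W\transp+W)x,\,(W\transp-W)x\bigr\rangle\\
&=t\,x\transp(W\transp-W)x=0.
\end{align*}
Let the columns of \(Q\) be an orthonormal basis of such eigenvectors. Then \(D\Let FQ\) has unit columns, and \(DD\transp=FF\transp=M\).
\end{proof}

\section{Proofs of Theorem \ref{t:main} and Corollary \ref{c:coord}}

\subsection{Proof of Theorem \ref{t:main} (i)--(iii)}
\label{s:main}

\begin{proof}
Let \(P\Let MM^+\) be the orthogonal projection onto \(X_V\), and let \(Z\Let M^+V\). Since \(\Sigma_V=c^2M^2\),
\begin{equation}
\label{e:moments}
\EE[VZ\transp]=c^2M,\qquad\EE[ZZ\transp]=c^2P.
\end{equation}
Let \((D,f)\) be feasible. As \(Df(V)=V\), almost surely
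\[
\norm{f(V)-D\transp Z}^2=\norm{f(V)}^2-2Z\transp V+\sum_{i=1}^K(d_i\transp Z)^2.
\]
By \eqref{e:moments} we have \(\EE[Z\transp V]=c^2K\) and \(\EE(d_i\transp Z)^2=c^2\norm{Pd_i}^2=c^2-c^2\norm{d_i-Pd_i}^2\). Taking expectations therefore gives, whether or not the cost is finite,
\begin{equation}
\label{e:identity}
\boxed{\;\EE\norm{f(V)}^2=c^2K+\EE\norm{f(V)-D\transp Z}^2+c^2\sum_{i=1}^K\norm{d_i-Pd_i}^2.\;}
\end{equation}
So every feasible pair costs at least \(c^2K\).

Suppose that \(D\) has unit columns and \(DD\transp=M\); such a \(D\) exists by Lemma \ref{l:rank1}. Then \(\image(D)=X_V\) and \(D^+=D\transp M^+\). Hence the scheme \(f(v)=D^+v\) is feasible, and it makes all the squares on the right of \eqref{e:identity} vanish. This proves (i), (ii) and sufficiency in (iii).

Conversely, if \((D,f)\) is optimal, then \eqref{e:identity} forces \(PD=D\) and \(f(V)=D\transp Z\) almost surely. In particular \(V=DD\transp Z\). Multiplying on the right by \(Z\transp\) and taking expectations, we get \(M=DD\transp P=DD\transp\) from \eqref{e:moments}. Finally, \(f(V)=D\transp M^+V=D^+V\) almost surely.
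\end{proof}

Problem \eqref{e:problem} is now solved. The rest of this section matches the solution with the coordinates and algorithms of \cite{SC16}.

\subsection{Proof of Corollary \ref{c:coord}}
\label{s:coord}

\begin{proof}
The matrix \(U\Let BG^{-1/2}\) satisfies \(UU\transp=P\) and \(\Sigma=U\transp\Sigma_VU\). Squaring shows that \(\Sigma^{1/2}=c\,U\transp MU\), whence
\begin{equation}
\label{e:H}
\trace\Sigma^{1/2}=cK,\qquad BHB\transp=PMP=M.
\end{equation}
The substitution \(D=B\Delta\), \(f(Bu)=f_X(u)\) preserves cost. It identifies the pairs in the corollary with the feasible pairs of \eqref{e:problem} whose dictionary vectors lie in \(X_V\), and these include all optimal pairs. Since \(B\) is injective, \eqref{e:H} shows that \(DD\transp=M\) if and only if \(\Delta\Delta\transp=H\). In that case \(\Delta\) has rank \(m\), and \(D^+Bu=\Delta^+u\) for all \(u\in\R^m\), because \(D\alpha=Bu\) and \(\Delta\alpha=u\) have the same solutions. Now apply Theorem \ref{t:main} (i)--(iii).
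\end{proof}

\subsection{Proof of Theorem \ref{t:main} (iv)}
\label{s:algo}

In our notation, Algorithm 3 of \cite{SC16} takes any basis matrix \(B\) and runs as follows. Algorithm 2 is the case \(B=I_n\), \(H=M\).
\begin{enumerate}[label=(\alph*), leftmargin=*]
\item Choose \(C\in\R^{K\times K}\) with \(CC\transp=\diag(H,I_{K-m})\). Let \(C_1\) consist of its first \(m\) rows, and put \(\Lambda\Let C_1\transp GC_1\). By \eqref{e:H}, \(\trace\Lambda=K\).
\item For \(i=1,\ldots,K-1\), extend \(x_1,\ldots,x_{i-1}\) to an orthonormal basis by applying Gram--Schmidt to \((x_1,\ldots,x_{i-1},e_1,\ldots,e_K)\). Among the added vectors choose \(p,q\) with \(p\transp\Lambda p\leq1\leq q\transp\Lambda q\). Then choose \(\theta\in[0,1]\) such that
\[
x_i\Let\frac{(1-\theta)p+\theta q}{\sqrt{(1-\theta)^2+\theta^2}}
\qquad\text{satisfies}\qquad x_i\transp\Lambda x_i=1.
\]
One last Gram--Schmidt extension supplies \(x_K\).
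\item Return the dictionary \(BC_1(x_1\ \cdots\ x_K)\), with its pseudo-inverse as the scheme.
\end{enumerate}

\begin{proof}
Let \((D,f)\) be optimal. By Corollary \ref{c:coord}, \(D=B\Delta\) with \(\Delta\Delta\transp=H\). Form \(C\) by appending to \(\Delta\), as \(K-m\) further rows, an orthonormal basis of \(\ker\Delta\). This choice is allowed in (a), and \(\Lambda=D\transp D\) has unit diagonal. At stage \(i\) of (b) we may therefore take \(p=e_i\), \(q=e_{i+1}\) and \(\theta=0\). Thus \(x_i=e_i\) for all \(i\), and (c) returns \((D,D^+)\), which is \((D,f)\) by (iii).
\end{proof}

\begin{remark}
Although it is not needed above, every run of (a)--(c) returns an optimal pair. The reason is the one given in \cite{SC16}. If \(x_1,\ldots,x_{i-1}\) are orthonormal and the form \(x\transp\Lambda x\) equals \(1\) on each, then it averages \(1\) over the added vectors, since \(\trace\Lambda=K\). This settles \(i=K\). For \(i<K\) it provides \(p\) and \(q\), and continuity provides \(\theta\). The vector \(x_i\) is orthogonal to its predecessors and has unit length (if \(p=q\), necessarily \(\theta\in\{0,1\}\)). So the output \(D\) has \(\norm{d_i}^2=x_i\transp\Lambda x_i=1\) and \(DD\transp=BHB\transp=M\), and (iii) applies.
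\end{remark}

\section{Conclusion and a further direction}
\label{s:conclusion}

The \(\ell_2\)-optimal dictionary problem is not convex, but by \eqref{e:identity} its cost exceeds the optimal value by an explicit sum of squares. An optimal dictionary is obtained by diagonalizing two symmetric matrices, namely \(\Sigma_V\) and the tridiagonal matrix \(W\transp+W\).

The proof of Lemma \ref{l:rank1} relies on all the dictionary vectors having the same length. We have not treated the unequal lengths of \cite{SC17}, and it would be interesting to have an equally direct construction in that setting.

\end{document}
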